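# Fixed-Parameter Tractability of Learning Small Decision Trees Beyond Rank-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a smallest decision tree for a partially defined Boolean function is NP-hard. It is known to be fixed-parameter tractable parameterized by the NLC-width, or equivalently the rank-width, of the incidence graph. We prove fixed-parameter tractability for a strictly more general parameter, *block rank-width*. The leaves of its decompositions hold blocks of any size and any rank-width, provided that conjunctions over the features of a block define at most $N$ different sets of examples. Given $N$, we solve instances of size $n$ and width at most $k$ in time $2^{2^{O(k)}}(Nn)^{O(1)}$, without being given a decomposition. This covers numerical data of bounded width whose features of unbounded domain are confined to blocks of bounded dimension. Some restriction on such features is necessary: with a single non-Boolean feature, the problem is NP-hard at treewidth 2. For ordinary rank-width, we also show that learning a smallest ensemble of $\ell$ trees is fixed-parameter tractable parameterized by the width plus $\ell$.

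**2012 ACM Subject Classification** Theory of computation → Fixed parameter tractability

**Keywords and phrases** parameterized complexity, decision trees, rank-width, hybrid parameters, tree ensembles

## 1 Introduction

A decision tree (DT) explains a data set by a sequence of simple tests, and a small tree gives an explanation that a person can check. We consider data given as a *classification instance* (CI): a set $E=E^+\uplus E^-$ of positive and negative examples over Boolean features. Constructing optimal trees is NP-hard [12, 18]. We study the following version.

> **Minimum Decision Tree Size (DTS):** given a CI $E$ and an integer $s$, decide whether some DT with at most $s$ nodes classifies $E$.

Most fixed-parameter algorithms for DTS and its variants include the size or depth of the solution in the parameter [8, 9, 16, 18]. Two methods work even when the optimal tree is large.

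The first decomposes the *incidence graph*, which joins each example to the features that are true for it. The manuscript [1] shows that DTS is fixed-parameter tractable parameterized by the NLC-width of this graph. Dabrowski, Eiben, Ordyniak, Paesani and Szeider [5] prove this for the equivalent parameter rank-width. These are the closest earlier results.

The second is dynamic programming over *cells*, the sets of examples defined by conjunctions of tests [17]. It takes polynomial time for complete truth tables [10] and for a fixed number of numerical features [15]. Neither method subsumes the other. An identity matrix has rank-width 1 and exponentially many cells, while the threshold tests of two numerical features can have unbounded rank-width.

We introduce *block rank-width*, which places sets of features with few cells at the leaves of a rank-decomposition. Our results are as follows.

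- **A more general parameter.** DTS is fixed-parameter tractable parameterized by block rank-width (Theorem 7). This implies the theorems of [1, 5] and the polynomial-time solvability shown in [10, 15]. The parameter can be 0 when the rank-width is $\Omega(n^{1/4})$ and there are $2^{\Omega(\sqrt n)}$ cells (Proposition 4).
- **Unbounded domains.** It is asked in [1] whether the approach extends to features of unbounded domain. It does when these features lie in low-dimensional blocks, away from the separators (Corollary 16). In general it does not, unless P = NP (Theorem 17).
- **Ensembles.** For ordinary rank-width, tractability extends to $\ell$ trees subject to a monadic second-order condition on their leaf partitions, with $\ell$ and the condition as further parameters (Theorem 18).

Given a suitable hierarchy of the examples, our algorithm also runs in polynomial time on some classes whose cuts have unbounded rank (Corollary 15).

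Allowing large, easy parts in a decomposition is an idea from $\mathcal H$-treewidth [6] and well-structured modulators [7]. Using it here raises two difficulties. First, the blocks have to be found. We combine the splitting procedure of Oum and Seymour [19] with branching that increases a minimum cut, as used by Jansen, de Kroon and Włodarczyk [13] for finitely many forbidden subgraphs. Having many cells is not witnessed by a small subgraph, and we overcome this by a marking argument (Section 3). Second, the records must be computable inside a block of high rank-width. For this we treat a DT as a partition of the examples (Section 4).

## 2 Preliminaries

### 2.1 Parameterized Complexity

A problem with parameter $k$ is *fixed-parameter tractable* (FPT) if instances of size $n$ can be solved in time $f(k)n^{O(1)}$ for a computable $f$. All our algorithms are deterministic. We write $[m]=\{1,\dots,m\}$, and logarithms are binary.

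### 2.2 Graphs and Rank-width

Let $G$ be a graph with vertex set $V$. The *cut-rank* $\rho(Z)$ of $Z\subseteq V$ is the rank over GF(2) of the adjacency matrix between $Z$ and $V\setminus Z$. Thus $\rho(Z)=\rho(V\setminus Z)$, and moving one vertex changes $\rho$ by at most 1.

A *binary tree* is a rooted tree whose inner nodes have two children. A *rank-decomposition* is a binary tree with leaf set $V$. Its *width* is the maximum of $\rho(V_b)$, where $V_b$ is the set of leaves below the node $b$. The *rank-width* is the minimum width. It is bounded on the same graph classes as clique-width and NLC-width [14, 19].

▶ **Proposition 1** ([19, 20]). *Cut-rank is submodular: $\rho(A\cap B)+\rho(A\cup B)\le\rho(A)+\rho(B)$. Consequently, for disjoint $A,Q\subseteq V$, a set $Z$ minimizing $\rho(Z)$ subject to $A\subseteq Z\subseteq V\setminus Q$ can be found in polynomial time.*

▶ **Proposition 2** ([11]). *Computing a rank-decomposition of minimum width is FPT parameterized by rank-width.*

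### 2.3 Classification Problems

A CI has a nonempty set $E=E^+\uplus E^-$ of examples, a nonempty set $F$ of features, and values $e(f)\in\{0,1\}$. We put $V=E\cup F$ and $n=|V|$, and assume $n\ge3$. The *incidence graph* $G_I(E)$ has vertex set $V$ and an edge $ef$ whenever $e(f)=1$. Cut-rank always refers to this graph, and $rw(E)$ is its rank-width. A set of examples is *uniform* if it is contained in $E^+$ or in $E^-$.

The *literals* of a feature $f$ are the sets $[f=i]=\{e\in E: e(f)=i\}$ for $i\in\{0,1\}$. For $Z\subseteq V$, a *$Z$-cell* is a nonempty intersection of literals of features in $Z$. The intersection of no literals is $E$. We write $\mathrm{cells}(Z)$ for the number of $Z$-cells, which is monotone in $Z$. A *cell* is a $V$-cell.

### 2.4 Decision Trees

A DT is a binary tree whose inner nodes, the *tests*, carry features. At a test $v$ with feature $f$, an example $e$ moves to the child $v_{e(f)}$. Let $E_T(v)$ be the set of examples that reach $v$ in $T$. The nonempty sets $E_T(v)$ at leaves are the *leaf sets*. The tree *classifies* $E$ if all leaf sets are uniform. We assume that such a tree exists, which is easy to check.

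A family $\mathcal P$ of disjoint nonempty sets of examples is *separable* if some DT sends each member entirely to one leaf, and different members to different leaves. Subfamilies of separable families are separable. A feature *splits* a family if it is constant on every member but not on their union. The next lemma is the analogue of the familiar greedy test for guillotine partitions.

▶ **Lemma 3.** *A nonempty family $\mathcal P$ is separable if and only if each subfamily with at least two members is split by a feature. In polynomial time one can decide this and, if it holds, find a separating DT with exactly $|\mathcal P|$ leaves.*

**Proof.** In a separating DT, the test at the lowest common ancestor of the leaves of a subfamily splits that subfamily. Conversely, put any splitting feature at the root and recurse on the two resulting subfamilies. This either finds a subfamily with at least two members that is not split, or builds the required tree. ◀

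A *solution* is a separable partition of $E$ into uniform sets. By Lemma 3, a smallest DT classifying $E$ has $2|\mathcal P|-1$ nodes, where $\mathcal P$ is a solution with the fewest members.

## 3 Introducing and Computing Block Rank-width

A *block decomposition* is a binary tree whose leaves are the parts, called *blocks*, of a partition of $V$. Let $V_b$ be the union of the blocks below $b$. The *width* of the decomposition is $\max_b\rho(V_b)$, and its *load* is the maximum of $\mathrm{cells}(B)$ over its blocks $B$.

For $N\ge3$, let $brw_N(E)$ be the minimum width of a block decomposition of load at most $N$. The *block rank-width* of $E$ is $brw(E)=brw_n(E)$.

A singleton has at most three cells, so $brw_N(E)\le rw(E)$. If $E$ has at most $N$ cells, then one block suffices and $brw_N(E)=0$. The parameter can be small when neither observation helps.

▶ **Proposition 4.** *For every $m\ge4$ there is a CI with $n=\Theta(m^4)$, block rank-width 0, rank-width at least $m/6$, and at least $2^{m^2}-1$ cells.*

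**Proof.** Take $m^2$ copies of the grid $\{(i,j):i,j\in[m]\}$ as examples, with arbitrary classes. Each copy has its own features "$i\le a$" and "$j\le a$" for $a\in[m]$, which are 0 on all other copies. Every nonempty union of copies is a cell.

Let each copy form a block together with its features. Every union of blocks has cut-rank 0. For the features of one block, outside examples behave like the point $(m+1,m+1)$. A cell of the block is therefore determined by two intervals of $[m+1]$, so the load is at most $\binom{m+2}{2}^2\le m^4\le n$.

Every rank-decomposition has a cut with at least a third of the examples of the first copy on each side. Call a row or column of that copy *mixed* if it meets both sides. If some row is not mixed, then every column meeting the other side is mixed. Hence at least $m/3$ rows or at least $m/3$ columns are mixed; assume the former. Among the features "$i\le a$" for mixed rows $a$, at least $m/6$ lie on one side. For each of these, choose an example of row $a$ on the other side. The resulting submatrix is triangular with ones on the diagonal. ◀

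Adding $j$ arbitrary features as singleton blocks increases $brw_N$ by at most $j$, so the separation does not depend on the incidence graph being disconnected.

The rest of this section shows how to find a decomposition. Put $M=(4k)^{2k}(N+1)^2$.

▶ **Theorem 5.** *Given $E$, $k\ge1$ and $N\ge3$, one can in time $(Mn)^{O(1)}$ either conclude that $brw_N(E)>k$ or compute a block decomposition of width at most $4k+1$ and load at most $M$.*

We first find a single block.

▶ **Lemma 6.** *Given also $A\subseteq V$, one can in time $(Mn)^{O(1)}$ either find $Z\supseteq A$ with $\rho(Z)\le k$ and $\mathrm{cells}(Z)\le M$, or conclude that no $B\supseteq A$ has $\rho(B)\le k$ and $\mathrm{cells}(B)\le N$.*

**Proof.** For $Q\subseteq V\setminus A$, let $\kappa(Q)$ be the minimum of $\rho(Z)$ over $A\subseteq Z\subseteq V\setminus Q$. By submodularity, the minimizers are closed under intersection. Let $Z(Q)$ be the least one. A vertex $v\notin A$ lies in $Z(Q)$ exactly when $\kappa(Q\cup\{v\})>\kappa(Q)$. Thus Proposition 1 computes $Z(Q)$ in polynomial time.

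We keep a global, initially empty, list of *marked* cells, stored as subsets of $E$. The procedure $\mathrm{Search}(Q)$ works as follows.

1. If $\kappa(Q)>k$, return.
2. If every $Z(Q)$-cell is marked, output $Z(Q)$ and stop the whole algorithm.
3. Choose a smallest set $\Lambda$ of literals of features in $Z(Q)$ whose intersection is nonempty and unmarked. Mark this cell. For each feature $f\notin A$ occurring in $\Lambda$, call $\mathrm{Search}(Q\cup\{f\})$.

We run $\mathrm{Search}(\emptyset)$ for $N+1$ *rounds*, keeping all marks between rounds. If there is no output, we conclude that $B$ does not exist.

*Correctness of the conclusion.* Suppose that $B$ exists and there is no output. No cell is marked twice, so some round marks no $B$-cell. In that round, take a call with $Q\cap B=\emptyset$ and $|Q|$ maximum. Since $\kappa(Q)\le\rho(B)\le k$, it reaches step 3. The cell it marks is not a $B$-cell, so $\Lambda$ uses a feature $f\notin B$. The call with $Q\cup\{f\}$ contradicts the choice of $Q$.

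*The number of marks.* Let $m$ be the final number of marks. We show $m\le M$, and may assume $m\ge1$. Each recursive call increases $\kappa$, so step 3 is reached only at depths $0,\dots,k$.

In step 3, all proper subsets of $\Lambda$ define marked cells, by minimality. Different subsets of $\Lambda$ also define different cells. Otherwise, a literal lying in just one of the two subsets could be dropped from $\Lambda$ without changing its intersection. Hence $2^{|\Lambda|}\le m$, and therefore
$$m\le(N+1)\sum_{i=0}^k(\log m)^i\le(N+1)(1+\log m)^k .$$
With $x=m^{1/(2k)}$ we have $1+\log m\le2k(1+\log x)\le4kx$. Thus $m\le(N+1)(4k)^k\sqrt m$, that is, $m\le M$.

In particular, an output set has at most $M$ cells, and there are at most $N+1+M\log M$ calls. Steps 2 and 3 need only a breadth-first search from the cell $E$, intersecting with one literal at a time and stopping at the first unmarked cell. This gives the running time. ◀

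**Proof of Theorem 5.** Let $K=3k+1$. We grow a decomposition from the single *unfinished* leaf $V$. Unfinished leaves will have cut-rank at most $K$. Finished leaves will have cut-rank at most $4k+1$ and at most $M$ cells.

Take an unfinished leaf $U$. If $|U|=1$, finish it. Otherwise, if $\rho(U)<K$, split it into one vertex and the rest.

Now let $\rho(U)=K$. Choose a set $W\subseteq V\setminus U$ of $K$ vertices whose adjacency vectors to $U$ are linearly independent. Every $Z\subseteq V$ satisfies $\rho(U\cup Z)\ge|W\setminus Z|$. Applying submodularity to $U$ and $Z$, and then to $U$ and $V\setminus Z$, gives
$$\rho(U\cap Z)\le\rho(Z)+|W\cap Z|,\qquad \rho(U\setminus Z)\le\rho(Z)+|W\setminus Z|.\tag{1}$$

(a) For each $A\subseteq W$ with $k<|A|\le2k$, use Proposition 1 to look for $Z$ with $Z\cap W=A$ and $\rho(Z)\le k$. If one exists, then $U\cap Z$ and $U\setminus Z$ have cut-rank at most $3k$ by (1). Neither equals $U$, so both are nonempty. Make them the unfinished children of $U$.

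(b) Otherwise, apply Lemma 6 to each $A\subseteq W$ with $|A|=2k+1$. Suppose that it finds a set $Z$. By (1), $\rho(U\setminus Z)\le2k<K$, so $U\cap Z\ne\emptyset$. Also $\rho(U\cap Z)\le4k+1$ and $\mathrm{cells}(U\cap Z)\le M$. If $U\subseteq Z$, finish $U$. If not, split $U$ into the finished leaf $U\cap Z$ and the unfinished leaf $U\setminus Z$.

If both steps fail, report $brw_N(E)>k$. To justify this, suppose there is a decomposition of width at most $k$ and load at most $N$. Its root contains all of $W$. If a node contains at least $2k+1$ vertices of $W$, then one of its children contains more than $k$, and hence at least $2k+1$ because (a) failed. Descending in this way reaches a block for which (b) would have succeeded.

There are at most $2n$ steps, and each considers $2^{O(k)}$ sets $A$. ◀

## 4 An FPT-Algorithm for Block Rank-width

This section proves the main result.

▶ **Theorem 7.** *Given a CI $E$ and $N\ge3$, a smallest DT classifying $E$ can be computed in time $2^{2^{O(k)}}(Nn)^{O(1)}$, where $k=\max\{1,brw_N(E)\}$. In particular, DTS is FPT parameterized by block rank-width.*

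### 4.1 The Main Ideas Behind the Algorithm

Divide the instance into two sides. Many tests of a DT remove examples from one side and leave the other side unaffected. Omitting these tests leaves a small tree, which we call a *frame*. Partial solutions for the two sides can be combined whenever they fit the same frame. Frames and their combination adapt the reduced DT templates and the plug-in operation of [1].

Our records are partitions of examples, one for each frame. Inside a block we find them by dynamic programming over cells. At a join node we simply unite sets from two records. A greedy algorithm then decides which frames the result fits. The frames of a node therefore need no relation to those of its children, and the method also applies to some cuts of high rank.

### 4.2 Formal Definition of Records and Preliminary Results

A *cut* is a tuple $(X,Y,F_X,F_Y)$, where $X,Y$ partition $E$ into nonempty sets and $F_X\cup F_Y=F$. The two feature sets may overlap. Two features are *equivalent* if

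- they are the same feature, or
- both lie in $F_X\setminus F_Y$ and they agree on $Y$, or
- both lie in $F_Y\setminus F_X$ and they agree on $X$.

Thus equivalent features in $F_X$ agree on $Y$, and equivalent features in $F_Y$ agree on $X$. Fix a representative of each class.

Let $S$ be a DT that uses only representatives, and let $u$ be a node of $S$. Define $X_u$ as the intersection of $X$ with those literals on the path to $u$ whose features lie in $F_Y$. Define $Y_u$ symmetrically, using the features in $F_X$. We call $S$ a *frame* if:

- at each test $u$, the feature is non-constant on $Y_u$ if it lies in $F_X$, and non-constant on $X_u$ if it lies in $F_Y$;
- each leaf has one of the labels $+$, $-$, $X$, $Y$.

Leaves labelled $+$ or $-$ are *shared*.

An *$X$-run from $(u,U)$*, where $U\subseteq X_u$, outputs a partition of $U$ into *open* and *closed* sets by the following steps.

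**(R1)** Repeat any number of times: choose a literal $L$ of a feature in $F_X$ with $L\cap Y_u=\emptyset$, output a separable partition of $U\cap L$ into uniform closed sets, and replace $U$ by $U\setminus L$. We call this *peeling*.

**(R2)** If $u$ is a test, choose a feature $g$ equivalent to its feature. Continue from $(u_i,U\cap[g=i])$ for $i=0,1$.

**(R3)** If $u$ is a shared leaf, then $U$ must be a nonempty set of examples of the indicated class, and it is output as open. If $u$ has label $X$, then $U$ must be uniform, and it is output as closed unless it is empty. If $u$ has label $Y$, then $U$ must be empty.

Step (R2) preserves the condition $U\subseteq X_u$. The output is separable, because the steps of the run describe a DT. We define $Y$-runs symmetrically.

A *partial solution for $X$* is a partition of $X$ into uniform sets, each declared open or closed. Its *size* is its number of members. It *fits* $S$ if it is the output of an $X$-run from $(r,X)$, where $r$ is the root of $S$.

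For a solution $\mathcal P$, the *restriction* $\mathcal P[X]$ consists of the nonempty sets $P\cap X$ with $P\in\mathcal P$. Such a set is open exactly when $P\not\subseteq X$. Note that $\mathcal P[X]$ determines $\mathcal P[X']$ for every $X'\subseteq X$.

▶ **Lemma 8.** *For every solution $\mathcal P$ there is a frame that both $\mathcal P[X]$ and $\mathcal P[Y]$ fit.*

**Proof.** Let $T$ be a DT with $|\mathcal P|$ leaves and leaf sets $\mathcal P$. We construct the frame and both runs top-down, starting at the roots. When we are at a node $v$ of $T$ and a node $u$ of the frame, the runs hold the sets $E_T(v)\cap X\subseteq X_u$ and $E_T(v)\cap Y\subseteq Y_u$.

Suppose that $v$ is a leaf. If $E_T(v)$ meets both sides, label $u$ with its class. Otherwise, label $u$ with the side containing it. Then (R3) applies to both runs.

Suppose that $v$ tests $f$. If $f\in F_X$ is constant on $Y_u$, then one of its literals misses $Y_u$. The corresponding child of $v$ receives only examples of $X$. The $X$-run peels with this literal and outputs the leaf sets below that child. We proceed to the other child of $v$ and stay at $u$. We act symmetrically if $f\in F_Y$ is constant on $X_u$.

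In the remaining case, the representative of $f$ is a legal test at $u$. Both runs choose $f$ in (R2), and we proceed to $(v_0,u_0)$ and $(v_1,u_1)$. ◀

▶ **Lemma 9.** *If partial solutions $\mathcal P_X$ for $X$ and $\mathcal P_Y$ for $Y$ fit the same frame, then there is a solution $\mathcal P$ with $\mathcal P[X]=\mathcal P_X$ and $\mathcal P[Y]=\mathcal P_Y$. Its size is $|\mathcal P_X|$ plus the number of closed members of $\mathcal P_Y$.*

**Proof.** Fix the two runs and unite their open sets at each shared leaf. The resulting sets are uniform, and the restrictions and size are as stated. We prove separability by induction on the frame, for runs from $(u,U)$ and $(u,U')$.

First test the peeling literals of the $X$-run in order, attaching a separating DT for each peeled family. These literals miss $U'\subseteq Y_u$. Then do the same for the $Y$-run, whose peeling literals miss $U\subseteq X_u$.

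If $u$ is a leaf, at most one member of $\mathcal P$ remains. Otherwise, let $f$ be the feature of $u$. If $f\in F_X$, test the feature chosen by the $X$-run, which agrees on $Y$ with the choice of the $Y$-run. If $f\notin F_X$, test the feature chosen by the $Y$-run, which agrees on $X$ with the choice of the $X$-run. In both cases all examples move as in their own run, and induction applies to the children. ◀

▶ **Lemma 10.** *Whether a partial solution $\mathcal P_X$ fits a frame with at most $\mu$ leaves can be decided in time $\mu^{O(\mu)}n^{O(1)}$.*

**Proof.** Reject if $\mathcal P_X$ is not separable. Otherwise, try every class-preserving bijection between its open sets and the shared leaves. Fix one, and let $\mathcal O_u$ be the family assigned to the leaves below $u$.

Call $\mathcal Q\subseteq\mathcal P_X$ *good at $u$* if it is the output of a run from $(u,\bigcup\mathcal Q)$ that respects the bijection. By restricting a run to fewer members we obtain:

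**(H)** If $\mathcal Q$ is good at $u$, then so is every subfamily containing $\mathcal O_u$.

The following procedure decides goodness for a family $\mathcal Q$ whose open members are exactly $\mathcal O_u$. Call a literal *removable* if its feature lies in $F_X$ and is constant on each current member, and the literal misses $Y_u$ and all members of $\mathcal O_u$. While a removable literal contains a member, delete all members that it contains. Let $\mathcal Q^*$ be the remaining family.

- If $u$ is a leaf, accept exactly when $\mathcal Q^*=\mathcal O_u$, or when $u$ has label $X$ and $|\mathcal Q^*|=1$.
- If $u$ tests $f$, choose any feature $g$ equivalent to $f$ that is constant on each member of $\mathcal Q^*$ and has value $i$ on the members of $\mathcal O_{u_i}$, for $i=0,1$. Reject if there is none. Let $\mathcal Q_i^*$ consist of the members on which $g=i$. Accept if the procedure accepts $\mathcal Q_i^*$ at $u_i$ for both $i$.

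Each node is visited at most once. An accepting computation describes a run, since all subfamilies of $\mathcal P_X$ are separable.

Conversely, let $\mathcal Q$ be good at $u$. Fix a witnessing run, and let $\mathcal Q'$ be the family left after its peeling at $u$. We claim that $\mathcal Q^*\subseteq\mathcal Q'$. If not, take the first peeling literal that removes a member of $\mathcal Q^*$. All members of $\mathcal Q^*$ are present at that moment, and a run never divides a member of its output. The literal also misses $Y_u$ and the open sets. It is therefore removable for $\mathcal Q^*$, a contradiction.

The claim shows that the procedure accepts at a leaf. At a test, it shows that the feature $g'$ chosen by the run is eligible, so the procedure chooses some $g$. By (H), the members of $\mathcal Q_i^*$ on which $g'=i$ form a good family at $u_i$.

If $f\in F_Y$, then $g$ and $g'$ agree on $X$, so this family is all of $\mathcal Q_i^*$. Otherwise $g'\in F_X$ and $Y_{u_i}\subseteq[g'=i]$. The other members of $\mathcal Q_i^*$ can then be output by an initial peeling step at $u_i$ with the literal $[g'=1-i]$. In both cases $\mathcal Q_i^*$ is good at $u_i$, and the procedure accepts by induction. ◀

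We next bound the number of frames for cuts of low rank. A *local cell* of $X\subseteq E$ is a nonempty intersection of $X$ with a cell.

▶ **Lemma 11.** *Let $Z\subseteq V$ with $\rho(Z)\le w$. Put $X=E\cap Z$, $Y=E\setminus Z$, $F_X=F\cap Z$ and $F_Y=F\setminus Z$.*

1. *If $X,Y\neq\emptyset$, this cut has at most $2^{w+1}$ feature classes, and each frame has at most $2^w$ leaves.*
2. *In every DT, at most $2^w$ leaf sets meet both $X$ and $Y$.*
3. *The set $X$ has at most $2^{2^w}\mathrm{cells}(Z)$ local cells.*

**Proof.** Let $r_1$ and $r_2$ be the ranks of the value matrices on $X\times F_Y$ and $Y\times F_X$. Then $r_1+r_2=\rho(Z)$. Counting distinct columns bounds the number of feature classes by $2^{r_1}+2^{r_2}$.

The *type* of an example is its row in the relevant matrix. There are at most $2^{r_1+r_2}$ pairs consisting of a type from $X$ and a type from $Y$. For each leaf $u$ of a frame, choose a pair in $X_u\times Y_u$. For each leaf set meeting both sides, choose a pair in $X\times Y$ inside it.

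In either setting, let $(x,y)$ and $(x',y')$ be chosen for different leaves. The test at their lowest common ancestor distinguishes $y$ from $y'$ if it lies in $F_X$, and $x$ from $x'$ if it lies in $F_Y$. Different leaves thus give different pairs of types. This proves 1 and 2.

Finally, a local cell is the intersection of a $Z$-cell with a union of type classes of $X$. ◀

### 4.3 Proof of the Main Result

A *hierarchy* is a binary tree whose leaves are the parts of a partition of $E$. The *cluster* $E_b$ is the union of the parts below $b$.

▶ **Theorem 12.** *Suppose we are given a hierarchy and, for each non-root node $b$, a cut with $X=E_b$. Assume that each cut has at most $\tau$ feature classes, each frame has at most $\mu$ leaves, and each leaf cluster has at most $C$ local cells. Then a smallest solution can be computed in time $(2\tau\mu)^{O(\mu)}(Cn)^{O(1)}$.*

Counting shapes, tests and leaf labels shows that each cut has at most $(16\tau)^\mu$ frames. They can be listed by exhaustive search.

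A *record* for $b$ is a partial solution for $X=E_b$ that fits some frame. It has at most $\mu$ open sets. A set $\mathcal R(b)$ of records is *representative* if, for every solution $\mathcal P$, there is a solution $\mathcal P'$ with
$$|\mathcal P'|\le|\mathcal P|,\qquad \mathcal P'[Y]=\mathcal P[Y],\qquad \mathcal P'[X]\in\mathcal R(b).$$
We compute representative sets that store at most one record per frame. In the next two lemmas, "efficiently" means within the time bound of Theorem 12.

▶ **Lemma 13 (leaf node).** *For a non-root leaf $b$, a representative set can be computed efficiently.*

**Proof.** Every set held by a run is empty or a local cell of $X$. These sets can be listed by repeatedly intersecting with literals.

For such a set $U$, let $\mathrm{opt}(U)$ be the minimum size of a separable partition of $U$ into uniform sets. It is 0 for the empty set and 1 for other uniform sets. Otherwise, it is the minimum of $\mathrm{opt}(U\cap[f=0])+\mathrm{opt}(U\cap[f=1])$ over the features $f$ that are non-constant on $U$.

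Fix a frame. Let $\mathrm{val}(u,U)$ be the minimum size of the output of a run from $(u,U)$, or $\infty$ if there is no run. According to the first step of the run, it is the least of the following values:

- $\mathrm{opt}(U\cap L)+\mathrm{val}(u,U\setminus L)$, for each literal $L$ allowed in (R1) that meets $U$;
- $\mathrm{val}(u_0,U\cap[g=0])+\mathrm{val}(u_1,U\cap[g=1])$, for each $g$ allowed in (R2), if $u$ is a test;
- $\min\{1,|U|\}$, if $u$ is a leaf and $U$ satisfies (R3).

Each recursive term descends in the frame or shrinks $U$. We can thus compute a smallest partial solution fitting the frame, if there is one. We store it in $\mathcal R(b)$.

Given a solution $\mathcal P$, take a frame from Lemma 8. Its stored record is no larger than $\mathcal P[X]$. Lemma 9 combines this record with $\mathcal P[Y]$ into the required $\mathcal P'$. ◀

▶ **Lemma 14 (join node).** *Let $b$ have children $b_1,b_2$ with known representative sets. One can efficiently compute a representative set for $b$ or, if $b$ is the root, a smallest solution.*

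**Proof.** Form *candidates* as follows. Take one record from each child. Choose a matching between their open sets and unite the matched pairs. Declare each united set and each unmatched open set to be open or closed, in all possible ways. Closed sets stay closed. Discard the result if it has a non-uniform member. Each pair of records gives at most $(\mu+1)^\mu4^\mu$ candidates.

Let $\mathcal P$ be a solution. Apply representativity first at $b_1$ and then at $b_2$, obtaining a solution $\mathcal P^*$ with $|\mathcal P^*|\le|\mathcal P|$. The second replacement preserves the restriction to $E\setminus E_{b_2}$, and hence to $E_{b_1}$. Therefore $\mathcal P^*[E_{b_i}]\in\mathcal R(b_i)$ for both $i$, and $\mathcal P^*[E_b]$ is a candidate. Both replacements preserve the restriction to $E\setminus E_b$.

At the root, return a smallest separable candidate, using Lemma 3. At any other node, use Lemma 10 to store, for each frame, a smallest candidate that fits it. Take the frame that Lemma 8 gives for $\mathcal P^*$. Its stored record is no larger than $\mathcal P^*[X]$, and Lemma 9 combines it with $\mathcal P^*[Y]=\mathcal P[Y]$ as required. ◀

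**Proof of Theorem 12.** If the root is a leaf, compute $\mathrm{opt}(E)$ as in Lemma 13. Otherwise, apply Lemmas 13 and 14 bottom-up to the at most $2n$ nodes. ◀

**Proof of Theorem 7.** Apply Theorem 5 with increasing width bounds until it succeeds. This gives a block decomposition of width at most $w=4k+1$ and load at most $M$.

Delete all subtrees without examples, and replace each node that has only one child by that child. This leaves a hierarchy. Give each remaining non-root node $b$ the cut defined by its original set $V_b$. By Lemma 11, Theorem 12 applies with $\tau=2^{w+1}$, $\mu=2^w$ and $C=2^{2^w}M$. The running time is $2^{O(w2^w)}(Nn)^{O(1)}$. Lemma 3 turns the resulting solution into a smallest DT. ◀

Theorem 12 does not require low rank. The *overlap* of a cluster $X\ne E$ is the maximum number of leaves in a DT each of whose leaves is reached from both $X$ and $E\setminus X$.

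▶ **Corollary 15.** *Given a hierarchy with singleton leaves whose non-root clusters have overlap at most $\mu$, DTS can be solved in time $n^{O(\mu)}$.*

**Proof.** Put $F_X=F_Y=F$ in every cut. Each leaf of a frame is then reached from both sides. Apply Theorem 12 with $\tau,\mu\le n$ and $C=1$. ◀

By Lemma 11, rank-width $k$ yields a hierarchy of overlap at most $2^k$. Bounded overlap is strictly more general. Let the examples lie on a line, and let the features be intervals that can be ordered with both endpoints non-decreasing. Every connected bipartite permutation graph arises in this way [21], so the rank-width is unbounded [3].

Use prefixes and singletons as clusters. For a prefix $X$ with complement $Y$, only intervals meeting both sides can be non-constant on both. Two such intervals $I,J$, in this order, satisfy $J\cap X\subseteq I\cap X$ and $I\cap Y\subseteq J\cap Y$. After either is tested, the other is constant on one side in each branch. The overlap is therefore at most 2.

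## 5 Features of Unbounded Domain

In a *numerical* CI the values are rational, and tests have the form $e(f)\le\theta$. Its incidence graph joins $e$ to $f$ when $e(f)\ne0$.

Replace a feature with $r$ values by its $r-1$ threshold features, oriented so that the value 0, if it occurs, is mapped to 0. This *binarization* is an equivalent Boolean CI of polynomial size. A threshold feature is adjacent only to neighbours of the original feature.

▶ **Corollary 16.** *Let $k,q,d\ge1$. Suppose that the incidence graph of a numerical CI has a tree decomposition in which every bag consists of*

- *at most $k$ linking vertices, each an example or a feature with at most $q$ values, and*
- *a private part that meets no other bag, with any number of examples and at most $d$ features of arbitrary domain.*

*Given only the CI and $d$, DTS can be solved in time $2^{2^{O(kq)}}n^{O(d)}$.*

**Proof.** We construct a block decomposition of the binarization. Root the tree decomposition and place each vertex at its topmost bag, placing threshold features with their original feature. At a bag $t$, join the following nonempty items by any binary tree: the decompositions built for its children, its private part as one block, and a singleton block for each other vertex placed at $t$.

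Every edge leaving a union of these items has an endpoint that comes from a linking vertex of $t$. There are at most $kq$ such endpoints, so the width is at most $kq$. A cell of a private part is determined by an interval of values for each of at most $d$ features. The load is thus at most $N=3|E|^{2d}$. Apply Theorem 7. ◀

Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(d/\log d)$, even for a single bag [15, Theorem 4.1]. The domain bound on linking features is also necessary.

▶ **Theorem 17.** *DTS is NP-hard for numerical CIs with one non-Boolean feature, even if deleting that feature from the incidence graph leaves disjoint paths with at most five vertices each. In particular, it is NP-hard at incidence treewidth 2.*

**Proof.** We reduce from Vertex Cover. Let $H$ have vertex set $[p]$, $m$ edges, and minimum vertex cover size $\nu$.

The numerical feature is $x$. Create negative examples $z_0,\dots,z_p$ with $z_i(x)=2i$. For each edge $uv$, create two copies of the following gadget. It has positive examples $a,b,c$ with
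$$a(x)=2u-1,\qquad b(x)=2v-1,\qquad c(x)=0,$$
and Boolean features $g,h$. The feature $g$ is 1 exactly on $a$ and $c$, and $h$ is 1 exactly on $b$ and $c$. The incidence graph has the stated form. We show that the minimum number of tests is $2m+2\nu$.

Let $D$ be a minimum vertex cover. In each gadget, test $g$ if $v\in D$ and $h$ otherwise. Chain these $2m$ tests along their 0-branches; each 1-branch is a positive leaf. Every remaining positive example has $x$-value $2v-1$ for some $v\in D$. The $2\nu$ tests $x\le2v-2$ and $x\le2v-1$ for $v\in D$, in increasing order, complete the classification.

Conversely, let $T$ classify the instance. We may assume that its thresholds are integers. Let $D$ contain the vertices $v$ for which both $x\le2v-2$ and $x\le2v-1$ occur in $T$. This accounts for $2|D|$ tests.

In each gadget, $g$ or $h$ occurs in $T$, because $c$ must be separated from $z_0$. If $u\notin D$, then one of $z_{u-1},z_u$ is not separated from $a$ by any test on $x$, so $g$ occurs. Likewise, $h$ occurs if $v\notin D$. If $D$ leaves $j$ edges uncovered, then $T$ has at least $2m+2|D|+2j\ge2m+2\nu$ tests. ◀

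After binarization, the thresholds of $x$ have only $O(p^2)$ cells, and deleting them leaves short paths. So it would not suffice to bound the cells of a block without also bounding the rank of its cut.

## 6 Ensembles of Decision Trees

We return to Boolean CIs and ordinary rank-width. Lemmas 3 and 11 allow us to apply the automata method of [2, 4] to decision trees.

Consider monadic second-order (MSO) formulas, which quantify over vertices and vertex sets of $G_I(E)$. They may use adjacency, predicates for $E^+$, $E^-$ and $F$, and binary symbols $\sim_1,\dots,\sim_\ell$. Given DTs $T_1,\dots,T_\ell$, which need not classify $E$, we read $e\sim_i e'$ as "$e$ and $e'$ reach the same leaf of $T_i$".

▶ **Theorem 18.** *Given $E$, such a formula $\varphi(Z)$, and integers $s,t$, deciding whether there are DTs $T_1,\dots,T_\ell$ of total size at most $s$ and a set $Z\subseteq V$ with $|Z|\le t$ that satisfy $\varphi$ is FPT parameterized by $rw(E)+\ell+|\varphi|$.*

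**Proof.** Compute a rank-decomposition of width $k=rw(E)$ by Proposition 2.

A *code* gives each leaf at most one number in $[2^k]$. It gives each inner node a relation $J\subseteq[2^k]^2$ and, for each child, a partial map $[2^k]\to[2^k]$. The number of a vertex is passed upwards through these maps for as long as it is defined. The code *relates* two distinct vertices if their numbers at the left and right child of their lowest common ancestor form a pair in $J$. This relation is defined on the labelled tree by an MSO formula that depends only on $k$.

Adjacency has a code, which we compute: at a node $b$, number the at most $2^k$ distinct neighbourhoods that vertices of $V_b$ have outside $V_b$.

The same-leaf relation of any DT also has a code. At $b$, number the leaf sets that meet both $V_b$ and its complement. By Lemma 11 there are at most $2^k$ of them. Let the maps and $J$ identify numbers that denote the same leaf set. If two distinct examples share a leaf set, this set is numbered along both paths up to the children of their lowest common ancestor, so the code relates them. It relates no other pairs.

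Now consider additional labels that specify $\ell$ codes and sets $R_1,\dots,R_\ell,Z$ of leaves. One MSO sentence states that:

- each coded relation, together with the pairs $(e,e)$, is an equivalence relation $\sim_i$ on $E$;
- every family of at least two $\sim_i$-classes is split by a feature (we quantify over the union of the family);
- $R_i$ consists of exactly one example from each $\sim_i$-class;
- $\varphi(Z)$ holds.

By Lemma 3, the satisfying labellings describe exactly the feasible leaf partitions and sets $Z$. The smallest trees realizing such a labelling have total size $2\sum_i|R_i|-\ell$.

An MSO sentence on finite labelled binary trees can be effectively translated into an equivalent finite bottom-up automaton [22]. At each node, compute all attainable triples consisting of a state, the value of $\sum_i|R_i|$, and the value of $|Z|$ in its subtree. The counters are at most $\ell n$ and $n$, so this takes FPT time. The triples at the root give the answer. ◀

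▶ **Corollary 19.** *Deciding whether a majority vote of $\ell$ DTs of total size at most $s$ misclassifies at most $t$ examples is FPT parameterized by $rw(E)+\ell$.*

**Proof.** Let $\varphi(Z)$ state that there are sets $P_1,\dots,P_\ell$, each $P_i$ a union of $\sim_i$-classes, such that every example outside $Z$ is positive exactly when it lies in more than $\ell/2$ of them. The set $P_i$ describes the positive leaves of $T_i$. ◀

## 7 Conclusion

We have shown that learning a smallest DT remains fixed-parameter tractable when the leaves of a rank-decomposition are replaced by blocks with polynomially many cells, and that suitable decompositions can be found. Features of unbounded domain can be handled inside low-dimensional blocks, while a single one in the separators makes the problem NP-hard. Several questions remain.

- Can a hierarchy of bounded overlap be found in polynomial time whenever one exists? This would remove the need to supply it in Corollary 15.
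- Can the dependence on the parameter in Theorem 7 be reduced when the blocks are linked by small vertex separators, as in Corollary 16?
- Is learning a smallest ensemble FPT parameterized by rank-width alone, with the number of trees as part of the input?
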